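# The Price of a Rollout: Simulation versus Evaluation in Confounded POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a confounded partially observable Markov decision process (POMDP), proxy variables identify the whole trajectory law of a target policy. We ask how many logged trajectories are needed to *sample* from that law. We study well-conditioned tabular models with horizon $T$ whose one-step probabilities are at least $\lambda\ge0$. Producing $k$ independent rollouts of a history-dependent policy takes $\tau(\tau+k)$ logged trajectories, up to powers of $\log T$, where $\tau=\min\{1/\lambda,kT\}$. For $\lambda=0$ the answer is $\Theta(k^2T^2)$. One rollout then costs order $T^2$ trajectories, although order $T$ suffice to estimate the average reward to any fixed accuracy. For fixed $\lambda>0$, one rollout costs $\Theta(\log T)$, as it does with observed states. The same construction gives the minimax error of off-policy evaluation over history-dependent policies. It is of order $T\sqrt{\min\{1/\lambda,T,n\}/n}$ for every sample size $n\gtrsim\log T$, with no factor exponential in the horizon.

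## 1 Introduction

Kuang et al. (2025) study off-policy evaluation (OPE) when the logging policy acts on a hidden state. For history-dependent targets they state an error bound of order $T(|\mathcal O||\mathcal A|)^{T/2}/\sqrt n$, assuming that every history is visited often enough. Their starting point is a product of observable matrices that gives the probability of each history under the target policy. They use this product to compute a mean.

In a fully observed tabular model one can do more. Logged transitions can be spliced into exact rollouts of any policy, and $O(k+\log T)$ well-covered trajectories yield $k$ rollouts (Mandel et al., 2016). Any procedure designed for on-policy data can then be run offline. With hidden states one cannot see where to splice. Sampling from the estimated matrix product is also problematic, because its entries can be negative.

This raises three questions.

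**Q1:** *How many confounded trajectories are needed to produce $k$ rollouts of the target policy?* **Q2:** *Is producing one rollout harder than estimating the policy value?* **Q3:** *When is a rollout as cheap as with observed states, and what follows for history-dependent OPE?*

The answers depend on a lower bound $\lambda$ on the one-step probabilities. First, we determine the number of trajectories for every $\lambda$, up to powers of $\log T$ (Theorems 1 and 2). Second, we determine the minimax evaluation error up to constants (Theorem 3). Together these results separate simulation from evaluation quadratically. The table shows the two extreme cases, with $\widetilde\Theta$ hiding powers of $\log T$.

| | Observed states | Hidden states, fixed $\lambda>0$ | Hidden states, $\lambda=0$ |
|---|---|---|---|
| Trajectories for one rollout | $\Theta(\log T)$ | $\Theta(\log T)$ | $\Theta(T^2)$ |
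| Trajectories for $k$ rollouts | $O(k+\log T)$ | $\widetilde\Theta(k)$ | $\Theta(k^2T^2)$ |
| Error of the value | $T/\sqrt n$ | $T/\sqrt n$ | $T^{3/2}/\sqrt n$ |

## 2 Related Work

**OPE in POMDPs.** Identification by matrix products is due to Tennenholtz et al. (2020) and Nair and Jiang (2021). Shi et al. (2022) and Bennett and Kallus (2024) develop bridge-function estimators. For history-dependent targets without confounding, Zhang and Jiang (2025) obtain error of order $T^2\sqrt{\log|\mathcal M|/n}$ over a model class $\mathcal M$. They allow large observation spaces, whereas we fix the alphabets and obtain the optimal dependence on $T$ under confounding. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for history-dependent logging. Our logging policies have no memory.

**Offline simulation.** Fonteneau et al. (2010) and Mandel et al. (2016) splice logged transitions when states are observed. Tang et al. (2022) extend replay to models in which an observation determines the state. We know of no earlier matching bounds on the cost of simulation when states cannot be decoded. That sampling can be cheaper than learning is familiar from Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005) and sample amplification (Axelrod et al., 2020). Our lower bound is related to the obstructions to nonnegative unbiased estimation studied by Jacob and Thiery (2015).

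**Techniques.** We use observable operators (Jaeger, 2000; Hsu et al., 2012) and a fictitious estimator in the analysis, as in Yin and Wang (2020). Determinants also remove the bias of matrix inversion in volume sampling (Dereziński and Warmuth, 2017). Taylor expansion with independent estimates is a known debiasing method (e.g., Koltchinskii and Li, 2023).

## 3 Preliminaries

**POMDP Setup.** The state, observation, action and reward alphabets $\mathcal S,\mathcal O,\mathcal A$ and $\mathcal R\subset[-1,1]$ are finite and known. Let $d=|\mathcal S|$ and $T\ge2$. The first state $S_1\sim\nu_1$ is accompanied by a prior observation $O_0$. At step $t$, an observation $O_t\sim\mathcal T_t(\cdot\mid S_t)$ is emitted, an action $A_t$ is taken, and $(R_t,S_{t+1})\sim P_t(\cdot\mid S_t,A_t)$. The terminal state $S_{T+1}$ takes a single value. For $y=(o,a,r)$, define the matrices
$$G_t(y)_{s,s'}=\mathcal T_t(o\mid s)\,P_t(r,s'\mid s,a),$$
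and let $G_0=\nu_1$, a row vector.

**Simulation under Unmeasured Confounding.** The data are $n$ independent copies of $(O_0,(O_t,A_t,R_t)_{t\le T})$, logged with $A_t\sim\pi_t^b(\cdot\mid S_t)$. The model and $\pi^b$ are unknown. A target policy draws $A_t\sim\pi_t(\cdot\mid O_t,H_{t-1})$, where $H_t=(O_1,A_1,\dots,O_t,A_t)$. A *rollout* is a draw from the resulting law $p^\pi$ of $(O_t,A_t,R_t)_{t\le T}$. The policy value is $\mathcal V(\pi)=\mathbb E^\pi\sum_tR_t$.

Put $Z_1=O_0$ and $Z_t=(O_{t-1},A_{t-1})$ for $t>1$.

**Assumption 1.** *For known $K\ge1$ and $\lambda\in[0,1]$, the following hold at every step.*

*(a) (Coverage) All alphabets have size at most $K$, and $\pi_t^b(a\mid s)\ge1/K$.*

*(b) (Invertibility) The matrix of logged joint probabilities of $(Z_t,O_t)$ has $d$-th singular value at least $1/K$.*

*(c) (Floor) Every entry of $G_0$ and $G_t(y)$ is at least $\lambda$.*

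Part (c) is vacuous for $\lambda=0$. Part (b) is a quantitative rank condition. When the emission matrices have full row rank, $Z_t$ gives the same rank as the full-history proxy of Kuang et al. Indeed, the joint probabilities of either proxy with $S_t$ span the same space as the vectors $\mathbb P(S_{t-1}=s,A_{t-1}=a,S_t=\cdot)$. We assume no bound on cumulative importance ratios.

Let $N(k)$ be the least $n$ with the following property. For every target $\pi$, some randomized algorithm outputs $k$ trajectories whose joint law is within total variation $1/4$ of $(p^\pi)^{\otimes k}$, in every model satisfying Assumption 1. As with replay, the output law includes the randomness of the data.

**Notations.** Write $\tau_k=\min\{1/\lambda,kT\}$. Positive constants $c,C$ depend only on $K$ and may change between occurrences. For an array, $\|\cdot\|$ is the largest absolute entry. For a signed measure, $\|\cdot\|_1$ is its total absolute mass.

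## 4 Methods

### 4.1 Identification

Choose distinct values $z_{t,1},\dots,z_{t,d}$ of $Z_t$ and a map $\phi_t:\mathcal O\to\{1,\dots,d\}$. Let $x_t$ be the one-hot row vector of $\phi_t(O_t)$. Let $F_t$ have rows $\mathbb E[x_t\mid S_t=s]$, and let $\Sigma_t$ have rows $\mathbb E[\mathbb 1\{Z_t=z_{t,j}\}x_t]$. Set $F_0=F_{T+1}=x_{T+1}=1$.

**Lemma 1.** *There is $\gamma>0$, depending only on $K$, such that some choice gives $\det\Sigma_t\ge6\gamma K^d$. Any choice with $\det\Sigma_t\ge3\gamma K^d$ has $\|F_t^{-1}\|\le C$.*

Define $B_t=F_t^{-1}G_tF_{t+1}$. The changes of basis cancel in a product, which gives the known identification formula
$$p^\pi(y_{1:T})=\Big(\prod_{t=1}^T\pi_t(a_t\mid o_t,h_{t-1})\Big)B_0B_1(y_1)\cdots B_T(y_T).\tag{1}$$
Conditioning on $S_t$ shows that, for any function $V$ of the trajectory before time $t$,
$$\mathbb E[V\,\mathbb 1\{A_t=a\}x_t]\,B_t(y)=\mathbb E[V\,\mathbb 1\{(O_t,A_t,R_t)=y\}x_{t+1}].\tag{2}$$

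Call a family $B(\cdot)$ *normalized* if $\sum_rB(o,a,r)\mathbf 1$ does not depend on $a$ and $\sum_{o,r}B(o,a,r)\mathbf 1=\mathbf 1$. At step $0$ the term means $B\mathbf 1=1$. These affine constraints hold for $G_t$ and $B_t$. They are preserved by the change of basis because $F_t\mathbf 1=\mathbf 1$.

### 4.2 Estimation via Determinants

We need estimates of $B_t$ with exponentially small bias, even conditionally on the data used at earlier steps.

**Removing the matrix inverse.** Fix $t$ and $y=(o,a,r)$, and take a group of $d$ trajectories. Use its $j$-th trajectory to form the $j$-th rows of two matrices:
$$\mathsf x_j=\mathbb 1\{Z_t=z_{t,j},A_t=a\}x_t,\qquad \mathsf y_j=\mathbb 1\{Z_t=z_{t,j},(O_t,A_t,R_t)=y\}x_{t+1}.$$
Set $X=\det\mathsf x\in\{0,\pm1\}$ and $Y=\operatorname{adj}(\mathsf x)\,\mathsf y$. Independence of the rows and (2) give $\mathbb EY=(\mathbb EX)B_t(y)$. Only a scalar division remains.

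**Removing the division.** From $m$ groups, compute
$$\mathbb 1\Big\{\sum_iX_i\ge\gamma m\Big\}\sum_{i=1}^mY_i\int_0^{\gamma^2/8}\prod_{j\ne i}(1-uX_j)\,du.\tag{3}$$
Lemma 2 shows that this is nearly unbiased even if the groups have different distributions.

---
**Algorithm 1** Rollout and value estimate from confounded data

1. Split the trajectories into three equal parts: pilot, even and odd.
2. For each $t$, choose $(z_{t,j})_j$ and $\phi_t$ to maximize the pilot estimate of $\det\Sigma_t$.
3. Let $\widehat B_0$ be the mean of $x_1$ in the even part. For $t\ge1$, compute (3) for every $y$ from the part with the parity of $t$. Project orthogonally onto the normalized families to obtain $\widehat B_t$.
4. Substitute $\widehat B_t$ in (1) to obtain a signed measure $\widehat p$ of total mass one.
5. **Rollout:** draw $y_1,\dots,y_T$ successively, choosing $y_t$ with probability proportional to the positive part of the marginal $\widehat p(y_{1:t})$.
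6. **Value:** let $\widehat{\mathcal V}(\pi)$ be the integral of $\sum_tr_t$ against $\widehat p$, clipped to $[-T,T]$.
---

By normalization, $\widehat p(y_{1:t})$ is the product up to step $t$ applied to $\mathbf 1$. Step 5 therefore uses $O(T)$ arithmetic operations and policy queries.

**Several rollouts.** Repeating Step 5 produces dependent rollouts, since they share estimation error. To correct this, let $\Phi(B)(y^1,\dots,y^k)=B(y^1)\otimes\dots\otimes B(y^k)$. Split the even and odd parts into $q+1$ batches each, obtaining estimates $\widehat B_t^0,\dots,\widehat B_t^q$. Define
$$\widehat{\mathbf B}_t=\sum_{l=0}^q\frac1{l!}D^l\Phi(\widehat B_t^0)\big[\widehat B_t^1-\widehat B_t^0,\dots,\widehat B_t^l-\widehat B_t^0\big].\tag{4}$$
Use these operators in (1), with the policy factors of all $k$ trajectories. Then sample in proportion to the positive part of the resulting measure.

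## 5 Theoretical Results

**Theorem 1** (Simulation). *Suppose Assumption 1 holds.*

*(a) For $n\ge C\log T$ and every target policy, the rollout of Algorithm 1 is within total variation $CTn^{-1/2}e^{-cn\lambda^2}$ of $p^\pi$. Hence*
$$N(1)\le C\tau_1^2\log(eT/\tau_1).$$

*(b) For every $k\ge1$,*
$$N(k)\le C\min\big\{\tau_k(\tau_k+k)\log^4T,\;k^2T^2\big\}.$$

**Theorem 2** (Lower bound). *There are absolute positive constants $K_0,\lambda_0,T_0,c_0$ such that, for $K\ge K_0$, $\lambda\le\lambda_0$, $T\ge T_0$ and $k\le e^{c_0T}$,*
$$N(k)\ge c_0\big(\tau_k(\tau_k+k)+\log T\big).$$
*This holds even with at most two states, known emissions, a known unconfounded logging policy, and a target that always takes the same action.*

These theorems answer **Q1**. When $\lambda\ge1/(kT)$, simulation has a fixed cost of about $\lambda^{-2}$ trajectories and a further cost of about $\lambda^{-1}$ per rollout. Since the lower bound needs no confounding, the polynomial cost comes from the hidden state alone.

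**Theorem 3** (Evaluation). *Suppose Assumption 1 holds and $n\ge C\log T$. For every target policy,*
$$\big(\mathbb E|\widehat{\mathcal V}(\pi)-\mathcal V(\pi)|^2\big)^{1/2}\le CT\min\{1,\sqrt{\tau_1/n}\}.\tag{5}$$
*If also $n\lambda\ge C$, then*
$$\mathbb E|\widehat{\mathcal V}(\pi)-\mathcal V(\pi)|^2\le\frac{C}{n\lambda}\operatorname{Var}^\pi\Big[\sum_tR_t\Big]+CT^3e^{-cn}.\tag{6}$$
*For $K,\lambda,T$ as in Theorem 2, there is a target policy for which every estimator has worst-case root mean squared error at least $cT\min\{1,\sqrt{\tau_1/n}\}$.*

**Corollary 1.** *Assume the ranges of Theorem 2.*

*(a) If $\lambda=0$, then $N(k)=\Theta(k^2T^2)$. Estimating the value to error $\epsilon T$, for $\epsilon\le c$, takes $\Theta(T/\epsilon^2)$ trajectories.*

*(b) If $\lambda>0$ is fixed, then $N(1)=\Theta(\log T)$. The minimax evaluation error is $\Theta(T/\sqrt n)$ for $n\ge C\log T$. Here the implied constants also depend on $\lambda$.*

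Part (a) answers **Q2**. For $T\ll n\ll T^2$, the proof of (5) shows that any prescribed bounded function of a rollout has an accurately estimable mean. Yet no algorithm can produce even one rollout in every model.

Part (b) answers **Q3**. A positive floor gives the linear horizon rate for all history-dependent policies. The factor $(|\mathcal O||\mathcal A|)^{T/2}$ disappears, and $C\log T$ trajectories replace the requirement that all histories be visited.

## 6 A Two-State Example

The following model gives the polynomial lower bounds. States and observations are signs, and $S_1$ is uniform. Each observation equals the state with probability $3/4$, and $O_0$ is a second such reading of $S_1$. There are two actions:

- *Hold* at time $t$ flips the state with a small probability $p_t$. Its reward is an independent Bernoulli$(3/4)$ variable.
- *Reset* draws a new uniform state. Its reward is an independent Bernoulli$(1/4)$ variable.

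The logger holds with probability $\beta=12^{-5}$, independently of the state. The target always holds.

In a rollout, the long stretches on either side of a flip reveal it. In the logs such stretches are rare, and the likelihood of a short stretch remains nonnegative at slightly negative values of $p_t$. Consequently, with few logs, the probability that any algorithm outputs a flip at time $t$ is nearly log-convex in $p_t$. The correct probability is affine in $p_t$, hence strictly log-concave. Appendix D accumulates this discrepancy over time. An evaluator can use negative weights and is not subject to this constraint.

## 7 Conclusion

We have determined the rate at which confounded logs convert into on-policy rollouts. Hidden states cost at most logarithmic factors when one-step probabilities are bounded below. Without that bound, simulation needs quadratically more data than evaluation.

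Logarithmic gaps remain between Theorems 1 and 2. We have not optimized the constants, which are at least exponential in $d$. We also make no claim of computational efficiency for the sampler based on (4), or for Step 6 with an arbitrary policy.

## Appendix

Section A analyzes the estimated operators. Sections B and C prove the upper bounds. Section D proves the lower bounds.

## A Properties of the Estimated Operators

### A.1 Proof of Lemma 1

The squared $d\times d$ minors of the matrix in Assumption 1(b) sum to at least $K^{-2d}$. So one minor has absolute value at least $c$. Let $v_1,\dots,v_d$ be its columns. Let $v$ be the sum of all columns of the full matrix, restricted to the selected rows.

We have $\|v_l\|_1\le1$ and $\|v\|_1\ge\|v_1\|_1\ge c$. Writing $v=\sum_l\alpha_lv_l$, some $|\alpha_l|$ is therefore at least $c/d$. Merge all unselected observations with the $l$-th selected one. This replaces $v_l$ by $v-\sum_{l'\ne l}v_{l'}$ and multiplies the determinant by $\alpha_l$. Reorder the rows if necessary to make it positive.

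Finally, $\Sigma_t=W_tF_t$ with $(W_t)_{j,s}=\mathbb P(Z_t=z_{t,j},S_t=s)$ and $|\det W_t|\le1$. Thus $|\det F_t|\ge\det\Sigma_t$, and Cramer's rule bounds $F_t^{-1}$. ∎

By Hoeffding's inequality, the pilot choices satisfy $\det\Sigma_t\ge3\gamma K^d$ for all $t$, except with probability $CTe^{-cn}$. We condition on such a pilot throughout Sections A–C. Then $\|B_t\|\le C$ and
$$\mathbb EX=\det\big(W_t\operatorname{diag}(\pi_t^b(a\mid\cdot))F_t\big)\ge3\gamma.$$

### A.2 The ratio estimator

**Lemma 2.** *Let $(X_i,Y_i)_{i\le m}$ be independent real pairs with $|X_i|\le1$ and $|Y_i|\le C$. Suppose $\mathbb EY_i=b\,\mathbb EX_i$, $|b|\le C$ and $\sum_i\mathbb EX_i\ge2\gamma m$. The quantity $\widehat b$ in (3) satisfies*
$$|\mathbb E\widehat b-b|\le Ce^{-cm},\qquad\mathbb P(|\widehat b-b|>x)\le Ce^{-cmx^2}.$$

*Proof.* Put $u_0=\gamma^2/8$, and let $b^\circ$ be (3) without its indicator. By independence, the expected integrand is a derivative, and
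$$\mathbb Eb^\circ=b\Big(1-\prod_j(1-u_0\mathbb EX_j)\Big).$$
The product lies in $[0,e^{-2u_0\gamma m}]$. The indicator vanishes with probability at most $e^{-\gamma^2m/2}$, while $|b^\circ|\le Cme^{u_0m}$. This proves the bias bound.

Let $\Pi(u)=\prod_j(1-uX_j)$ and $\xi_i=Y_i-bX_i$. Then
$$b^\circ-b=-b\,\Pi(u_0)+\int_0^{u_0}\Pi(u)\sum_i\frac{\xi_i}{1-uX_i}\,du.$$
When the indicator is one, $0<\Pi(u)\le e^{-u\gamma m}$. The inner sum differs from $\sum_i\xi_i$ by at most $Cmu$. Hence $|\widehat b-b|\le C(1+|\sum_i\xi_i|)/m$, and Hoeffding's inequality applies to the centered $\xi_i$. When the indicator is zero, the error is at most $C$, and this has probability at most $e^{-cm}$. ∎

### A.3 Conditioning on earlier steps

Let $\mathcal F_t$ be generated by the entries of the data read at steps $0,\dots,t-1$.

**Lemma 3.** *There are normalized, $\mathcal F_{t+1}$-measurable families $\widetilde G_t$ that equal $F_t\widehat B_tF_{t+1}^{-1}$ for all $t$, except with probability $CTe^{-cn}$. Their errors $\Delta_t=\widetilde G_t-G_t$ satisfy*
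$$\|\mathbb E[\Delta_t\mid\mathcal F_t]\|\le Ce^{-cn},\qquad\mathbb P(\|\Delta_t\|>x\mid\mathcal F_t)\le Ce^{-cnx^2}.\tag{7}$$

*Proof.* Step $0$ is an empirical mean. For $t\ge1$, the part used at step $t$ has previously been read only up to time $t-1$. Given $\mathcal F_t$, its trajectories remain independent and (2) holds for each of them.

The determinant $X$ and each entry of $Y$ are multilinear in the row pairs $(\mathsf x_j,\mathsf y_j)$. Write bars for conditional means. Equation (2) gives $\bar{\mathsf y}=\bar{\mathsf x}B_t(y)$, so
$$\bar Y=\operatorname{adj}(\bar{\mathsf x})\,\bar{\mathsf x}\,B_t(y)=\bar XB_t(y).$$

The variables $\bar X_i$ are i.i.d. across the $m\asymp n$ groups. They are bounded by one and have mean at least $3\gamma$. Thus $\sum_i\bar X_i\ge2\gamma m$ for every action, except with probability $Ce^{-cn}$.

On this $\mathcal F_t$-measurable event set $\widetilde G_t=F_t\widehat B_tF_{t+1}^{-1}$. Otherwise set $\widetilde G_t=G_t$. Apply Lemma 2 conditionally. The projection and the change of basis act on the error by bounded linear maps, which gives (7). ∎

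## B Proof of Theorem 1

### B.1 From signed measures to samples

If a probability measure $\bar p$ satisfies $\bar p\le\widehat p_+$, then
$$\|\bar p-\widehat p\|_1=\|\widehat p\|_1-1.\tag{8}$$
Sampling in proportion to $\widehat p_+$ has this property. So does Step 5, by induction on prefixes, since $\sum_y\widehat p(y_{1:t},y)_+\ge\widehat p(y_{1:t})$.

**Lemma 4.** *Let a path law $p$ be composed from probability kernels $Q_0,\dots,Q_T$. Let $\widetilde p$ be composed from $\mathcal F_{t+1}$-measurable signed kernels $\widetilde Q_t$ of mass one. Suppose $(T+1)\eta\le1$ and, at every fixed past,*
$$\mathbb E[\|\widetilde Q_t\|_1\mid\mathcal F_t]\le1+\eta,\qquad\|\mathbb E[\widetilde Q_t\mid\mathcal F_t]-Q_t\|_1\le\eta.$$
*Then $\mathbb E\|\widetilde p\|_1-1\le CT\eta$ and $\|\mathbb E\widetilde p-p\|_1\le CT\eta$. If also $\mathbb E[\|\widetilde Q_t-Q_t\|_1\mid\mathcal F_t]\le\eta$, then $\mathbb E\|\widetilde p-p\|_1\le CT\eta$.*

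*Proof.* The measure $\widetilde Q_0\cdots\widetilde Q_{t-1}$ is $\mathcal F_t$-measurable. By induction its expected absolute mass is at most $(1+\eta)^t\le e$. This gives the first claim. For the others, condition the $t$-th term on $\mathcal F_t$ in
$$\widetilde p-p=\sum_t\widetilde Q_0\cdots\widetilde Q_{t-1}(\widetilde Q_t-Q_t)Q_{t+1}\cdots Q_T.\qquad∎$$

We apply this to paths that include the hidden states. Summing out those states cannot increase any of these norms. By (8), the sampler then has error at most $CT\eta$, plus the probability that the pilot fails or an estimate was replaced.

### B.2 One rollout, and the bound $k^2T^2$

Take $\widetilde Q_t=\pi_t\widetilde G_t$. Normalization and Assumption 1(c) give
$$\|\widetilde Q_t\|_1\le1+C(\|\Delta_t\|-\lambda)_+.$$
Integrating (7), Lemma 4 applies with $\eta=Cn^{-1/2}e^{-cn\lambda^2}$. If $(T+1)\eta>1$ the claimed bound is trivial. This proves the first assertion of (a). The choice $n=C\tau_1^2\log(eT/\tau_1)$ proves the second.

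The last part of Lemma 4 applies with $\eta=C/\sqrt n$. So the sampler's law given the data has expected distance at most $CT/\sqrt n$ from $p^\pi$. Running Step 5 independently $k$ times multiplies this by at most $k$. Hence $N(k)\le Ck^2T^2$, which proves (b) when $\lambda\le1/(kT)$.

### B.3 Several rollouts

Let $\lambda>1/(kT)$, and set
$$q=\lceil C\log T\rceil\ge2,\qquad\rho=c\min\{\lambda/q,\sqrt{\lambda/(qk)}\},\qquad\theta=\rho/(10e).$$
Use batches of size $Cq/\theta^2$. The total sample size is $O(q^2/\rho^2)=O(q^4\lambda^{-2}+q^3k\lambda^{-1})$, as required.

Lemma 3, applied batchwise, gives copies $\widetilde G_t^0,\dots,\widetilde G_t^q$ that are independent given $\mathcal F_t$. In the analysis, also replace a copy by $G_t$ if its error exceeds $\theta$. By (7), each copy now has conditional bias at most $\theta2^{-q}$. The probability of any replacement is at most $CTq2^{-q}$.

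Fix $t$, the copies, and the pasts of the $k$ paths. The family $\widetilde G_t^0$ is normalized and has entries at least $\lambda/2$. With the target's decision rules, it defines a product probability law $\mathsf P$ for the next transitions $e_1,\dots,e_k$. For a complex linear combination $\delta$ of differences of normalized families, put
$$L(\delta)=\prod_{i=1}^k(1+\zeta_i),\qquad\zeta_i=\delta(e_i)/\widetilde G_t^0(e_i).$$

Under $\mathsf P$, the $\zeta_i$ are independent and centered. If $\|\delta\|\le\rho$, then $|\zeta_i|\le1/q$ and $\mathsf E|\zeta_i|^2\le C\rho^2/\lambda$. Since
$$|1+\zeta|^q\le1+q\operatorname{Re}\zeta+Cq^2|\zeta|^2\qquad(|\zeta|\le1/q),$$
we obtain $\|L(\delta)\|_{L^q(\mathsf P)}\le\exp(Cqk\rho^2/\lambda)\le2$.

Let $\Lambda_l=D^lL(0)/l!$. Apply Cauchy's formula to $L(\sum_jz_j\delta_j)$ on the circles $|z_j|=\rho/(l\|\delta_j\|)$. Using $l^l/l!\le e^l$, this gives
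$$\|\Lambda_l[\delta_1,\dots,\delta_l]\|_{L^q(\mathsf P)}\le2\prod_{j=1}^l\frac{e\|\delta_j\|}\rho.\tag{9}$$

Formula (4) commutes with the change of basis. Its one-step kernel therefore has $\mathsf P$-density $1+\Xi$, where
$$\Xi=\sum_{l=1}^q\Lambda_l[\delta_1,\dots,\delta_l],\qquad\delta_j=\widetilde G_t^j-\widetilde G_t^0.$$
The kernel has mass one because $\mathsf EL(\delta)\equiv1$. Each factor in the product in (9) is at most $1/5$, so $\|\Xi\|_{L^q(\mathsf P)}\le1/2$. The negative mass is thus at most $\mathsf E|\Xi|^q\le2^{-q}$.

The true kernel has density $L(\delta^*)=\sum_l\Lambda_l[\delta^*,\dots,\delta^*]$, with $\delta^*=G_t-\widetilde G_t^0$. Averaging over copies $1,\dots,q$ replaces each $\delta_j$ by its conditional mean, which is within $\theta2^{-q}$ of $\delta^*$. By multilinearity and (9), the bias of the kernel is at most
$$2^{-q}\sum_{l\le q}2l\,5^{-l}+2\sum_{l>q}5^{-l}\le C2^{-q}.$$
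Lemma 4 applies with $\eta=C2^{-q}$, and the total error is at most $1/4$. ∎

## C Proof of the Upper Bounds in Theorem 3

Let $\omega_t$ be the path up to and including $S_t$. Let $\widetilde E$ denote integration against the random signed path measure with kernels $\pi_t\widetilde G_t$. The norm $\|\cdot\|_2$ refers to the randomness of the data.

Fix a deterministic function $f$ of $\omega_{u+1}$. Let $f_t=\mathbb E^\pi[f\mid\omega_t]$, defined on all paths by backward recursion, with $f_0=\mathbb E^\pi f$. For $e=(s,o,a,r,s')$, put
$$g_{t,e}(\omega_t)=\mathbb 1\{S_t=s\}\,\pi_t(a\mid o,H_{t-1})\big(f_{t+1}(\omega_t,o,a,r,s')-f_t(\omega_t)\big).$$
At $t=0$, put $g_{0,s'}=f_1(s')-f_0$. Both kernels have mass one, so telescoping gives
$$\widetilde Ef-\mathbb E^\pi f=\sum_{t=0}^u\sum_e\Delta_t(e)\,\widetilde Eg_{t,e}.$$

The factor $\widetilde Eg_{t,e}$ is $\mathcal F_t$-measurable. Split $\Delta_t$ into its conditional mean and a martingale difference. Orthogonality, Cauchy–Schwarz and (7) give, for $n\ge C\log T$,
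$$\|\widetilde Ef-\mathbb E^\pi f\|_2^2\le C\Big(\frac1n+Te^{-cn}\Big)\sum_{t,e}\|\widetilde Eg_{t,e}\|_2^2\le\frac{C_1}n\sum_{t,e}\|\widetilde Eg_{t,e}\|_2^2.\tag{10}$$
Each $g_{t,e}$ depends on a shorter path than $f$. We use (10) in two inductions on path length, both trivial for constant functions.

**The case $n\ge CT$.** Assume $\|\widetilde Eg\|_2\le2\sup|g|$ for functions of shorter paths. Then (10) is at most $C'T\sup|f|^2/n$. For $n\ge C'T$ this closes the induction.

**The case $n\lambda\ge4C_1$.** Assume $\|\widetilde Eg\|_2\le2(\mathbb E^\pi g^2)^{1/2}$ for functions of shorter paths. Since $\pi_t^2\le\pi_tG_t/\lambda$ entrywise,
$$\sum_{t,e}\mathbb E^\pi g_{t,e}^2\le\frac1\lambda\sum_t\mathbb E^\pi(f_{t+1}-f_t)^2=\frac{\operatorname{Var}^\pi f}\lambda.$$
So (10) is at most $4C_1\operatorname{Var}^\pi f/(n\lambda)$, which closes the induction.

Take $f=\sum_tR_t$. Clipping cannot increase the error. The exceptional events of Section A add at most $CT^3e^{-cn}\le CT^2/n$ to the mean squared error. This proves (6), and (5) for $n\ge C\tau_1$. For smaller $n$, (5) follows from clipping. ∎

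## D Proofs of the Lower Bounds

Use the model of Section 6 with $p_t\in[\varepsilon,3\varepsilon]$, where
$$\varepsilon=C_*/\tau_k,\qquad w=\lceil8\log(1/\varepsilon)\rceil,\qquad\mu=kT\varepsilon\ge C_*.$$
First choose $C_*\ge16$ large. Then choose $\lambda_0,T_0,c_0$ so that $\varepsilon$ and $w/T$ are sufficiently small. Constants in estimates written in terms of $\varepsilon$ and $\mu$ are absolute and do not depend on $C_*$.

All entries of $G_t$ are at least $\varepsilon/16\ge\lambda$. The rows of the proxy matrix with $A_{t-1}=\text{hold}$ have least singular value $\beta(1-2p_{t-1})/8$. At $t=1$ the least singular value is $1/8$. So Assumption 1 holds for an absolute $K_0$.

### D.1 Information in logs and rollouts

If logged trajectory $i$ holds at time $t<T$, let $\ell$ be the length of its maximal run of holds within $\{1,\dots,T-1\}$ containing $t$. Set $v_{it}=\max\{\varepsilon,12^{-\ell}/3\}$. If it resets, set $v_{it}=\infty$. The run has length $\ell$ with probability at most $\ell\beta^\ell$, so
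$$\mathbb Ev_{it}^{-4}\le C.\tag{11}$$

**Lemma 5.** *Given their actions, the logs can be generated without knowledge of $(p_t)$ from independent signs $\chi_{it}$ with means $(p_t-2\varepsilon)/v_{it}$.*

*Proof.* Resets divide the observations into independent blocks. In a block with $\ell$ holds, let $P(o\mid\sigma)$ be the observation law given the flip pattern $\sigma\in\{0,1\}^\ell$. The block law at flip probabilities $x$ is
$$P_x(o)=\sum_\sigma P(o\mid\sigma)\prod_jx_j^{\sigma_j}(1-x_j)^{1-\sigma_j}.$$
A pattern changes at most $\ell$ states, so $P(o\mid\sigma)\le3^\ell P(o\mid0)$. If all $|x_j|\le12^{-\ell}$, then
$$\frac{P_x(o)}{P(o\mid0)\prod_j(1-x_j)}\ge1-3^\ell\big((1+2\cdot12^{-\ell})^\ell-1\big)\ge1-4\ell\,4^{-\ell}\ge0.$$
Thus $P_x$ is a probability law even when some $x_j$ are negative.

Draw the block from $P_x$ with $x_t=2\varepsilon+v_{it}\chi_{it}$. If $v_{it}=\varepsilon$, these are ordinary flip probabilities. Otherwise $|x_t|\le3v_{it}=12^{-\ell}$. Since $P_x$ is affine in each coordinate and $\mathbb Ex_t=p_t$, the result has the correct law. The rewards depend only on the actions. ∎

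We may therefore give the algorithm the actions and signs in place of the logs.

Let $I=\{w,\dots,\lfloor T/2\rfloor-w\}$. For a trajectory and $t\in I$, let $U_t$ indicate that some sign $\sigma$ satisfies
$$\sigma\sum_{i=1}^jO_{t+i}>0>\sigma\sum_{i=0}^{j-1}O_{t-i}\qquad\text{for all }1\le j\le w.$$

**Lemma 6.** *Under the policy that always holds:*

*(i) $\mathbb EU_t\le C\varepsilon$;*

*(ii) $\partial\mathbb EU_t/\partial p_t\ge1/5$, and $\partial\mathbb EU_t/\partial p_u\ge-C\varepsilon$ for all $u$;*

*(iii) $U_t$ depends only on flips and observation errors within distance $w$ of $t$, and $\sum_{|u-t|\le2w}U_u\le8$.*

*Proof.* If the nearest flip is at distance at least $j\ge1$ from $t$, the state is constant on $[t-j+1,t+j]$. By Hoeffding's inequality, the two sums of length $j$ then have opposite signs with probability at most $2e^{-j/8}$. The distance equals any given $j\ge0$ with probability at most $6\varepsilon$. Hence
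$$\mathbb EU_t\le12\varepsilon\sum_{j\ge0}e^{-j/8}+2e^{-w/8}\le C\varepsilon.$$

The derivative in $p_u$ equals $\mathbb E[U_t\mid\text{flip at }u]-\mathbb E[U_t\mid\text{no flip at }u]$. The second term is at most $C\varepsilon$ by (i). A walk from zero with upward probability $3/4$ stays positive with probability $1/2$. So for $u=t$ the first term is at least $(1-3\varepsilon)^{2w}/4$. This proves (ii).

Reversing all signs leaves $U_t$ unchanged, which gives the first part of (iii). Two detections with the same $\sigma$ cannot be within distance $w$, since the sum between them would be both positive and negative. This gives the second part. ∎

For $k$ trajectories, let $M_t$ be the sum of their indicators $U_t$.

### D.2 The bound $N(k)\ge c\tau_k^2$

Draw the $p_t$ independently and uniformly from $\{\varepsilon,2\varepsilon,3\varepsilon\}$. Let $f_j=\mathbb E[U_t\mid p_t=j\varepsilon]$ for a true rollout. This is the same for all $t\in I$. It is affine in $j$, with nonnegative intercept and slope at least $\varepsilon/5$, and $f_2\le C\varepsilon$. Therefore $f_3\le3f_1$. Also, since $f_1f_3=f_2^2-(f_2-f_1)^2$,
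$$\sqrt{f_1f_3}\le(1-2\eta)f_2$$
for an absolute $\eta>0$. Define
$$\kappa(\varepsilon)=\sqrt{f_3/f_1},\qquad\kappa(2\varepsilon)=-2(1-\eta),\qquad\kappa(3\varepsilon)=\sqrt{f_1/f_3}.$$
Then $|\kappa|\le2$. Our test statistic is $\Psi=\sum_{t\in I}\kappa(p_t)M_t$.

**True rollouts.** We have $\mathbb E[\kappa(p_t)U_t]\le-\frac23\eta f_2$. Hence $\mathbb E\Psi\le-2c_2\mu$ for an absolute $c_2>0$.

Terms of $\Psi$ more than $2w$ apart are independent. For nearer terms, use Lemma 6(iii) within one rollout, and conditional independence given $(p_t)$ between rollouts. This gives
$$\operatorname{Var}\Psi\le C(\mu+w\mu^2/T),\qquad\mathbb E\sum_tM_t^2\le C(\mu+\mu^2/T).$$
By the Chebyshev and Markov inequalities, for a large absolute $C_2$ the event
$$\mathcal E=\Big\{\Psi\le-c_2\mu,\quad\sum_tM_t^2\le C_2(\mu+\mu^2/T)\Big\}$$
has probability at least $0.9$.

**Simulated rollouts.** Suppose $n\le c_1/\varepsilon^2$. Put $V_t=\varepsilon^2\sum_iv_{it}^{-2}$, and call $t$ *good* if $V_t\le\eta$. For small $c_1$, (11) gives $\mathbb EV_t\le\eta/2$ and $\operatorname{Var}V_t\le C\varepsilon^2$. So the expected number of bad times is at most $CT\varepsilon^2$.

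Condition on the actions, the signs and the algorithm's output. The $p_t$ remain independent, with posterior probabilities proportional to
$$L_t(p)=\prod_i\big(1+\chi_{it}(p-2\varepsilon)/v_{it}\big).$$
At a good time, $L_t(2\varepsilon)=1$ and $L_t(\varepsilon)L_t(3\varepsilon)\ge1-V_t\ge(1-\eta)^2$. The arithmetic–geometric mean inequality shows that $\kappa(p_t)$ has nonnegative posterior mean.

The good times therefore contribute to $\Psi$ a sum with nonnegative conditional mean and conditional variance at most $4\sum_tM_t^2$. The bad times contribute at most $2(\#\text{bad}\cdot\sum_tM_t^2)^{1/2}$ in absolute value. On $\mathcal E$, one contribution is at most $-c_2\mu/2$. Apply Chebyshev's inequality to the first and Markov's to the second. Since $T\varepsilon\le\mu$,
$$\mathbb P(\mathcal E)\le C(1+T\varepsilon^2)\Big(\frac1\mu+\frac1T\Big)\le C\Big(\frac1\mu+\frac1T+\varepsilon\Big)\le0.1.$$

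For some value of $(p_t)$, the simulation error is thus at least $0.8$. Hence $N(k)>c_1\tau_k^2/C_*^2$.

### D.3 The bound $N(k)\ge ck\tau_k$, and evaluation

Let all $p_t$ equal $p\in[2\varepsilon,2\varepsilon+\alpha]$, where $\alpha=C_3\varepsilon/\sqrt\mu$. Put $M=\sum_{t\in I}M_t$. Lemma 6 gives
$$\frac{d}{dp}\mathbb EM\ge k|I|\Big(\frac15-Cw\varepsilon\Big)\ge ckT,\qquad\operatorname{Var}M\le C\mu.$$
The endpoint means differ by at least $cC_3\sqrt\mu$. Choose $C_3$ so that thresholding $M$ at their midpoint has both error probabilities at most $0.05$. Taking $C_*$ large ensures $\alpha\le\varepsilon/2$.

The signs in Lemma 5 now have means in $[0,1/2]$. By (11) and data processing, the laws of the logs satisfy
$$\mathrm{KL}(\mathbb P_p\|\mathbb P_{p'})\le CnT(p-p')^2.\tag{12}$$
A simulator with error $1/4$ forces the endpoint laws of the logs to be at total variation distance at least $0.4$. Pinsker's inequality gives $nT\alpha^2\ge c$. That is, $n\ge ck/\varepsilon=ck\tau_k/C_*$.

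For Theorem 3, take $k=1$. Let the target hold through time $\lfloor T/2\rfloor$. Afterwards it always holds if $M$ exceeds the threshold, and always resets otherwise. Its value is a constant plus $\frac12\lceil T/2\rceil g(p)$, where $g(p)$ is the probability of exceeding the threshold. The function $g$ rises by at least $0.9$ between the endpoints.

Divide the interval into $J=\lceil C\alpha\sqrt{nT}\rceil\le1+C\sqrt{n\varepsilon}$ equal pieces. By (12), the endpoints of each piece have divergence at most $1/2$. On some piece their values differ by at least $cT/J$. Le Cam's two-point bound gives error at least $cT/J$, which is of order $T\min\{1,\sqrt{\tau_1/n}\}$. ∎

### D.4 The bound $N(k)\ge c\log T$

Take one state, one observation and two uniformly logged actions. The first action has a Bernoulli$(p_t)$ reward, with $p_t\in[1/4,3/4]$. The second has a Bernoulli$(1/2)$ reward. The target always takes the first. The data $D_t$ at different times are independent, and their likelihoods are polynomials of degree at most $n$ in $p_t$.

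Take $n\ge1$ and equally spaced nodes $x_0,\dots,x_n$ spanning $[1/4,3/4]$. Lagrange interpolation gives weights $b_j$ with $\sum_j|b_j|\le C^n$ such that $f(0)-f(1)=\sum_jb_jf(x_j)$ whenever $\deg f\le n$. Draw the $p_t$ independently with $\mathbb P(p_t=x_j)\propto|b_j|$, and put $\kappa(x_j)=\operatorname{sign}b_j$.

For any rule $y(D_t)\in\{0,1\}$, let $f(p)=\mathbb E_p\,y(D_t)$. The first action is absent from $D_t$ with probability $2^{-n}$, so $f(1)-f(0)\le1-2^{-n}$. Therefore
$$\mathbb E\big[\kappa(p_t)(y(D_t)-p_t)\big]=\frac{f(0)-f(1)+1}{\sum_j|b_j|}\ge C^{-n}.\tag{13}$$

Consider $\Psi=\sum_t\kappa(p_t)(R_t-p_t)$ on the first output trajectory. For a true rollout it has mean zero and variance at most $T$. For a simulated one, condition on the data and the output. The variance is again at most $T$, and the mean is at least
$$\sum_t\min_{y\in\{0,1\}}\mathbb E[\kappa(p_t)(y-p_t)\mid D_t].$$
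These summands are i.i.d., lie in $[-1,1]$, and have mean at least $C^{-n}$ by (13).

Chebyshev's inequality now gives $\Psi\le5\sqrt T$ for a true rollout and $\Psi\ge TC^{-n}-10\sqrt T$ for a simulated one, each with probability at least $0.9$. Error $1/4$ therefore requires $C^n\ge\sqrt T/15$. Together with Sections D.2 and D.3, this proves Theorem 2. ∎

## References

- Axelrod, Garg, Sharan and Valiant (2020). Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.
- Bennett and Kallus (2024). Proximal reinforcement learning: Efficient off-policy evaluation in partially observed Markov decision processes. *Operations Research*.
- Dereziński and Warmuth (2017). Unbiased estimates for linear regression via volume sampling. *NeurIPS*.
- Fonteneau, Murphy, Wehenkel and Ernst (2010). Model-free Monte Carlo-like policy evaluation. *AISTATS*.
- Hsu, Kakade and Zhang (2012). A spectral algorithm for learning hidden Markov models. *JCSS*.
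- Jacob and Thiery (2015). On nonnegative unbiased estimators. *Annals of Statistics*.
- Jaeger (2000). Observable operator models for discrete stochastic time series. *Neural Computation*.
- Jajoo (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
- Keane and O'Brien (1994). A Bernoulli factory. *ACM TOMACS*.
- Koltchinskii and Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.
- Kuang, Wang, Zhou and Qi (2025). Breaking the order barrier: Off-policy evaluation for confounded POMDPs. *NeurIPS*.
- Luo et al. (2026). Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.
- Mandel, Liu, Brunskill and Popović (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.
- Nacu and Peres (2005). Fast simulation of new coins from old. *Annals of Applied Probability*.
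- Nair and Jiang (2021). A spectral approach to off-policy evaluation for POMDPs. arXiv:2109.10502.
- Shi, Uehara, Huang and Jiang (2022). A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. *ICML*.
- Tang et al. (2022). Towards data-driven offline simulations for online reinforcement learning. arXiv:2211.07614.
- Tennenholtz, Mannor and Shalit (2020). Off-policy evaluation in partially observable environments. *AAAI*.
- Yin and Wang (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*.
- Zhang and Jiang (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*.
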